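\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,enumitem,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\bs}{\boldsymbol\sigma}

\begin{document}
\title{Shadow tomography of positive product observables\\
from two rounds of single-qubit measurements}
\author{Claude}
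\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classical shadows predict $M$ observables from single-qubit measurements at a cost that is logarithmic in $M$ but exponential in the number of qubits on which each observable acts. We show that one adaptive step removes the exponential cost for all positive product observables. For an arbitrary $n$-qubit state and any given list of $M$ tensor products of single-qubit operators between $0$ and $I$, all expectation values can be estimated to additive error $\eps$ from $\poly(1/\eps)\log M$ copies, in classical time $\poly(M,n,1/\eps)$. The number of copies does not depend on $n$ or on the supports, although its degree in $1/\eps$ is large. The algorithm uses two rounds of single-qubit measurements and no feed-forward, and one round does not suffice. The result extends to factors with spectrum in $[-\kappa,1]$ for every fixed $\kappa<1$, whereas $\kappa=1$ is known to be impossible. With a third round we estimate matrix entries between product vectors. In particular, $n\log n\cdot\poly(1/\eps)$ copies determine every entry of an arbitrary density matrix in every product basis to error $\eps$, with exponential classical processing. This gives agnostic learning and tolerant testing of sparse states from a number of copies nearly linear in $n$.
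\end{abstract}

\tableofcontents

\section{Introduction}

An experiment on many qubits seldom needs the whole quantum state. It more often needs a long list of expectation values. Shadow tomography~\cite{Aar} asks how many copies of an unknown state $\rho$ are required to estimate $M$ given observables to error $\eps$. Recent work has removed the dependence on the dimension~\cite{JHL} and reached $O(\log^2M/\eps^2)$ copies~\cite{GPSTW}. These protocols measure many copies jointly. The operation that present devices perform well is much simpler: rotate each qubit and read it out.

The observables native to this operation are products. The basic example is a \emph{product projector}
\begin{equation}
E=\bigotimes_{i\in S}\ket{a_i}\bra{a_i}\otimes I_{S^c},
\label{eq:projector}
\end{equation}
where $S\subseteq[n]$ and the single-qubit states $\ket{a_i}$ are arbitrary. We call $|S|$ its weight. The value $\Tr(\rho E)$ is the probability that the qubits in $S$, measured along specified axes, show a specified pattern. Fidelities with product states, return probabilities of subsystems after a quench from a product state, and the Husimi functions of all marginals are of this form. More generally, a \emph{positive product observable} is an operator $\bigotimes_iO_i$ with $0\preceq O_i\preceq I$. Any one of them is easy to measure. However, observables with different axes are incompatible, so the cost of measuring a list directly can grow linearly with $M$.

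Classical shadows from random Pauli measurements~\cite{HKP} and overlapping tomography~\cite{CW} reduce this cost to $2^{O(k)}\log M/\eps^2$ for observables of weight $k$. The guarantee is therefore polynomial only up to logarithmic weight. For general product observables an exponential cost cannot be avoided, since estimating all Pauli strings takes $\Omega(2^n)$ copies even with arbitrary adaptive single-copy measurements~\cite{CCHL}. The standard ways around the weight restriction use entanglement. Random Clifford circuits on a fixed set $S$ handle all projectors with that support~\cite{HKP}, and two-copy measurements handle Pauli strings~\cite{KGKB,CGY}.

Lee, Jiang, and Sharma~\cite{LJS} recently showed that single-qubit measurements can reach global features of a state when the bases are adapted from copy to copy. They learn states with at most $s$ nonzero entries in an unknown product basis, by first finding the basis and then estimating selected entries in it. Their search relies on the promise that one basis describes the whole state. An arbitrary state has no such basis, and different subsystems can call for conflicting axes on the qubits they share. We ask whether the promise is needed at all:
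\begin{quote}
\centering
\emph{Can adaptive single-qubit measurements predict many product observables of unbounded weight, for an arbitrary state?}
\end{quote}
As in Ref.~\cite{LJS}, the product basis for a copy is fixed before any of its qubits is measured. A \emph{round} is a batch of copies whose bases are all chosen before the batch is measured.

\subsection{Results}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{List of $M$ quantities}&\textbf{Sample complexity}&\textbf{Rounds}\\
\midrule
Positive product observables&$\poly(1/\eps)\log M$&2\\
Products of factors with spectrum in $[-\kappa,1]$&$\eps^{-O(1/(1-\kappa))}\log M$&2\\
Entries; one subsystem, arbitrary bases&$\poly(1/\eps)\log M$&3\\
Entries; any subsystems, fixed finite set of bases&$\poly(1/\eps)\log M$&3\\
Entries; subsystems of size $\le k$, arbitrary bases&$(k+1)^{O(\log(1/\eps))}\log M$&3\\
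\bottomrule
\end{tabular}
\caption{Upper bounds for an arbitrary state. In each row, the classical runtime is polynomial in $M$, $n$, and the number of copies.}
\label{tab}
\end{table}

The answer is yes for all positive product observables, and the number of copies does not depend on the weight. Throughout, $\rho$ is an arbitrary $n$-qubit state, $0<\eps,\delta\le1/2$, and runtime counts arithmetic operations on real numbers.

\begin{theorem}[Algorithm~1, Theorems~\ref{thm:projectors} and~\ref{thm:observables}]
\label{thm:main}
Given $M$ positive product observables, one can estimate all their expectation values to error $\eps$, with probability at least $1-\delta$, from two rounds of single-qubit measurements on
\[
N=\poly(1/\eps)\log(M/\delta)
\]
copies of $\rho$, in time $\poly(M,n,N)$. If the factors only satisfy $-\kappa I\preceq O_i\preceq I$ with $0\le\kappa<1$, the same holds with $N=\eps^{-O(1/(1-\kappa))}\log(M/\delta)$.
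\end{theorem}

The range of $\kappa$ cannot be enlarged. The case $\kappa=1$ contains the $4^n$ Pauli strings, to which the lower bound of Ref.~\cite{CCHL} applies.

Product projectors give the diagonal entries of the reduced states $\rho_S$. Our second algorithm also reaches coherences. An \emph{entry} is a number $\bra a\rho_S\ket b$, where $\ket a$ and $\ket b$ are product unit vectors on $S$.

\begin{theorem}[Algorithm~2, Theorem~\ref{thm:entries}]
\label{thm:entries-intro}
Any $M$ given entries on subsystems of size at most $k$ can be estimated to error $\eps$, with probability at least $1-\delta$, from three rounds of single-qubit measurements on $N=(k+1)^{O(\log(1/\eps))}\log(M/\delta)$ copies, in time $\poly(M,n,N)$. One can take $N=\poly(1/\eps)\log(M/\delta)$ if all entries belong to the same subsystem, or if all single-qubit vectors come from a fixed finite set of bases.
\end{theorem}

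Taking the list to be a net gives one data set that answers every later query.

\begin{corollary}[Corollaries~\ref{cor:all} and~\ref{cor:sparse}]
With single-qubit measurements and no bound on classical runtime, $n\log n\cdot\poly(1/\eps)$ copies suffice, with high probability, to estimate all product projectors on all subsystems and all entries of $\rho$ in all product bases. Likewise, $n\log n\cdot\poly(s/\eps)$ copies suffice to estimate the fidelity of $\rho$ with every $s$-sparse state, and hence to find a nearly closest one.
\end{corollary}

For comparison, Ref.~\cite{LJS} uses $\widetilde O(n^6s^{12}/\eps^4)$ copies when $\rho$ is exactly sparse. Its polynomial-time tester, for constant $s$, separates trace distance $O(\eps^4/n)$ from $\eps$. Our bound is nearly linear in $n$, needs no promise, and separates any two fidelity thresholds, but has a worse dependence on $s/\eps$.

Finally, the adaptive step is necessary.

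\begin{theorem}[One round is not enough, Theorems~\ref{thm:lower1} and~\ref{thm:lower2}]
With one round of single-qubit measurements, estimating all product projectors to error $1/4$ takes $\exp(\Omega((n/\log n)^{1/3}))$ copies. Estimating all entries of all marginals in all Pauli product bases to error $1/4$ takes $2^{\Omega(n)}$ copies in one round, even with arbitrary entangled measurements on each copy.
\end{theorem}

\subsection{Discussion}

Several ingredients have precedents. The plan of first finding bases and then estimating selected entries is from Ref.~\cite{LJS}, and Lemma~\ref{lem:selected} is a small extension of its estimator. Bakshi et al.~\cite{BBK} cover the product states that have large fidelity with $\rho$ on a fixed set of qubits, and find the closest product state using $n^{\poly(1/\eps)}$ copies and time. We need one small cover that serves all subsystems at once. We build it from the Bayesian rule for combining ``specialists'' of Freund, Schapire, Singer, and Warmuth~\cite{FSSW}, placed inside a multiplicative-weights loop~\cite{AHK}. Our second-round measurement is a locally biased shadow in the spirit of Hadfield et al.~\cite{HBRM}. Discarding observables with small expectation value before the adaptive step also occurs in two-copy Pauli estimation~\cite{KGKB,CGY}.

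One special case of Theorem~\ref{thm:main} follows from classical results. If every $\ket{a_i}$ is a Pauli eigenstate, random Pauli measurements show the relevant bits through an erasure channel. Lossy population recovery~\cite{DRWY,MS,PSW} then estimates the projectors without adaptivity; see Ref.~\cite{FO} for a related quantum application. For arbitrary axes the channel is noisy rather than lossy, and our first lower bound adapts the polynomial method for noisy population recovery~\cite{DOS,PSW}. Exponential advantages of adaptivity were shown earlier for two-copy Pauli estimation~\cite{CGZ} and for families of states with a marker register~\cite{GQZGW}. Our second lower bound uses an averaging argument like that of Ref.~\cite{CGZ}.

The results have three limitations. First, we have not optimized the exponents. The proof gives $\eps^{-147}$ for projectors, so the theorem settles the scaling with weight but does not provide practical sample sizes. Second, the list must be known before the second round, and the runtime grows with its length. The statements about all observables therefore take exponential time. For finding the closest product state, time $\poly(n,1/\eps)$ is impossible unless $\mathsf{NP}\subseteq\mathsf{BQP}$~\cite{BBK}. Third, we do not know whether the dependence on $k$ in the last row of Table~\ref{tab} is necessary.

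Section~\ref{sec:overview} describes the ideas, and Section~\ref{sec:prelim} collects elementary tools. Section~\ref{sec:anchored} analyzes the measurements. Sections~\ref{sec:alg1} and~\ref{sec:alg2} treat the two algorithms. Section~\ref{sec:sparse} gives the application to sparse states, and Section~\ref{sec:lower} proves the lower bounds.

\section{Technical overview}
\label{sec:overview}

Call a product projector $E$ \emph{heavy} if $\Tr(\rho E)\ge\eps$. Only heavy projectors need to be measured, since zero is a valid answer for the others. Write $\ba_i$ for the Bloch vector of $\ket{a_i}$.

An \emph{anchor} is a choice of one axis $\bu_i$ for every qubit. Suppose that we measure each qubit along $\bu_i$ with probability $3/4$, and along a random Pauli axis otherwise. We show that this gives an unbiased estimator of $\Tr(\rho E)$ with second moment at most
\[
\exp\Bigl(4\sum_{i\in S}|\ba_i-\bu_i|^2\Bigr).
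\]
The weight $|S|$ has been replaced by a squared distance. Thus one anchor serves all projectors within squared distance $O(\log(1/\eps))$, at cost $\poly(1/\eps)$. It remains to find a list of anchors such that every heavy projector is this close to a good fraction of the list.

\subsection{Algorithm 1: anchors from sequential prediction}

We turn each copy measured in a random Pauli basis into one anchor. The classical processor reads the $n$ recorded outcomes in order and tries to predict each from the earlier ones. Every projector on the list acts as an adviser. It predicts the Bloch vector $\ba_i$ for $i\in S$ and abstains elsewhere. The combined prediction $\br_i$ is a weighted average, and the sequence $(\br_i)$, normalized, is the anchor. We \emph{flag} a projector if its likelihood exceeds that of the combined prediction by a factor $64/\eps$. Flagged projectors have their weights doubled for later copies.

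Two facts make this work. The first is deterministic. Flagged projectors carry at most an $\eps/64$ fraction of the weight, so none can be flagged on much more than that fraction of the copies.

The second fact is quantum. Suppose that the state lies in the range of $E$. The qubits in $S$ are then pure and uncorrelated with all others, so $E$ gives the true conditional law of each of their outcomes. Any predictor that strays far from $(\ba_i)$ loses to $E$ by a large factor, and $E$ is flagged. Hence the event ``far from $E$ but not flagged'' is very unlikely on the whole range of $E$. It follows that the opposite event has probability $\Omega(\eps)$ in \emph{any} state for which $E$ is heavy. Since flags are too rare to account for this probability, an $\Omega(\eps)$ fraction of the anchors must be close to $E$. Neither fact involves $n$.

\subsection{Algorithm 2: coherences between distant vectors}

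An entry $\bra a\rho_S\ket b$ can be large only if both vectors are heavy. They may be far apart, as in a GHZ state, and then no anchor is close to both. We use the second round to replace each heavy vector by a short combination of product vectors shared across the list. The third round estimates the entries between these representatives. On a single subsystem, $\Tr\rho=1$ forces the vectors $\rho^{1/2}\ket a$ to lie near a space of small dimension, and we choose representatives greedily. On varying subsystems, a heavy vector is nearly sparse in the basis of a nearby anchor, and we obtain representatives by measuring $\rho$ in that basis.

\section{Preliminaries}
\label{sec:prelim}

For a single-qubit unit vector $\ket a$, we write $P_a=\ket a\bra a=(I+\ba\cdot\bs)/2$ and $P_a^\perp=I-P_a$, where $\bs=(X,Y,Z)$. Then $\norm{P_a-P_b}_{\op}=|\ba-\bb|/2$ and $\Tr(P_aP_b^\perp)=|\ba-\bb|^2/4$.

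Measuring a uniformly random Pauli operator gives an outcome $\bx\in\{\pm\mathbf e_1,\pm\mathbf e_2,\pm\mathbf e_3\}$. Its POVM element, its probability on a qubit with Bloch vector $\br$, and its classical shadow are
\[
\Pi_\bx=\frac{I+\bx\cdot\bs}{6},\qquad
q_\br(\bx)=\frac{1+\br\cdot\bx}{6},\qquad
H_\bx=\frac{I+3\bx\cdot\bs}{2}.
\]
We have $\norm{H_\bx}_F^2=5$. Expanding in the Pauli basis shows that
\begin{equation}
\sum_\bx\Tr(AH_\bx)\,\Pi_\bx=A\qquad\text{for every }A\in\mathbb C^{2\times2}.
\label{eq:dual}
\end{equation}

\begin{lemma}[Overlap of outcome distributions]
\label{lem:affinity}
For $\ba,\br$ in the unit ball, $\sum_\bx\sqrt{q_\ba(\bx)q_\br(\bx)}\le e^{-|\ba-\br|^2/24}$.
\end{lemma}
\begin{proof}
The sum is the average, over the three coordinate pairs $(s,t)$ of $\ba$ and $\br$, of
$\beta=\frac12\bigl(\sqrt{(1+s)(1+t)}+\sqrt{(1-s)(1-t)}\bigr)$. By the inequality of arithmetic and geometric means,
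\[
\beta^2=\tfrac12\bigl(1+st+\sqrt{(1-s^2)(1-t^2)}\bigr)\le1-(s-t)^2/4.
\]
Hence $\beta\le1-(s-t)^2/8$, and the average is at most $1-|\ba-\br|^2/24$.
\end{proof}

\begin{lemma}[Normalizing a prediction]
\label{lem:round}
Let $\ba$ be a unit vector, and let $\bu=\br/|\br|$, or any unit vector if $\br=0$. Then
\[
|\ba-\bu|\le2|\ba-\br|\qquad\text{and}\qquad1+4|\ba-\bu|^2\le e^{4|\ba-\br|^2}.
\]
\end{lemma}
\begin{proof}
The first bound holds because $\bu$ is a unit vector nearest to $\br$. For the second, put $y=1-\ba\cdot\bu$, so that the left side is $1+8y$. If $y\ge1$, then $|\ba-\br|\ge1$ and $1+8y\le17<e^4$. If $y<1$, then $4|\ba-\br|^2\ge z:=4y(2-y)\ge4y$, and $e^z\ge1+z+z^2/2\ge1+8y$.
\end{proof}

The next lemma transfers a statement about states inside a subspace to states that merely overlap it.

\begin{lemma}[Transfer from a subspace]
\label{lem:transfer}
Let $E$ be a projector and let $0\preceq B\preceq I$ satisfy $\norm{EBE}_{\op}\le\tau/4$. If $\Tr(\rho E)\ge\tau$, then $\Tr[\rho(I-B)]\ge\tau/4$.
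\end{lemma}
\begin{proof}
We have $\norm{EB}_{\op}\le\norm{EB^{1/2}}_{\op}\le\sqrt\tau/2$ and $(I-B)^2\preceq I-B$. Therefore
\[
\sqrt\tau\le\norm{E\rho^{1/2}}_F\le\norm{EB\rho^{1/2}}_F+\norm{(I-B)\rho^{1/2}}_F
\le\sqrt\tau/2+\sqrt{\Tr[\rho(I-B)]}.\qedhere
\]
\end{proof}

We also use the median-of-means estimator. If a complex random variable $Y$ has $\E|Y|^2\le V$, then $O(V\eta^{-2}\log(1/\delta))$ samples determine $\E Y$ to error $\eta$ with probability at least $1-\delta$.

\section{Anchored tomography}
\label{sec:anchored}

\subsection{Estimating entries near an anchor}

Let $\ket u=\bigotimes_{i=1}^n\ket{u_i}$. The \emph{measurement anchored at $u$} chooses a basis independently for each qubit. With probability $3/4$ it uses $\{\ket{u_i},\ket{u_i^\perp}\}$, and with probability $1/4$ it uses a uniformly random Pauli basis. The choices are recorded along with the outcomes.

\begin{theorem}[Anchored tomography]
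\label{thm:anchored}
For every $S$ and all product unit vectors $\ket a,\ket b$ on $S$, the record of one anchored measurement gives, in time $O(n)$, a number $Y$ with $\E Y=\bra a\rho_S\ket b$ and
\begin{equation}
\E|Y|^2\le\exp\Bigl(11\sum_{i\in S}\bigl(|\ba_i-\bu_i|^2+|\bb_i-\bu_i|^2\bigr)\Bigr).
\label{eq:offdiag-var}
\end{equation}
If $a=b$, then $Y$ is real and
\begin{equation}
\E Y^2\le\prod_{i\in S}\bigl(1+4|\ba_i-\bu_i|^2\bigr).
\label{eq:diag-var}
\end{equation}
\end{theorem}

\begin{proof}
Fix a qubit in $S$ and drop its index. Changing phases only multiplies the entry by a known phase, so assume $\langle u|a\rangle,\langle u|b\rangle\ge0$. Put $A=\ket b\bra a$, $\Delta_a=|\ba-\bu|^2$, $\Delta_b=|\bb-\bu|^2$, and $h(\bx)=\Tr[(A-P_u)H_\bx]$. Define
\[
g=\begin{cases}
1&\text{for the outcome }u,\\
-1/3&\text{for the outcome }u^\perp,\\
1+4h(\bx)&\text{for the Pauli outcome }\bx.
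\end{cases}
\]
By Eq.~\eqref{eq:dual}, the sum of the POVM elements weighted by $g$ is
\[
\tfrac34P_u-\tfrac14P_u^\perp+\tfrac14I+(A-P_u)=A.
\]
The sum weighted by $|g|^2$ is the positive operator
\begin{equation}
Q=P_u+\tfrac13P_u^\perp+(A+A^\dagger-2P_u)+4\sum_\bx|h(\bx)|^2\,\Pi_\bx.
\label{eq:Q}
\end{equation}
Set $Y=\prod_{i\in S}g_i$. The measurement is a product POVM, so $Y$ is unbiased and
$\E|Y|^2=\Tr(\rho_S\bigotimes_iQ_i)\le\prod_i\norm{Q_i}_{\op}$. It remains to bound $Q$.

For a unit vector $\psi$, we have $\norm{P_u^\perp\psi}\le\norm{P_a^\perp\psi}+\sqrt{\Delta_a}/2$. Using $(s+t)^2\le\frac32s^2+3t^2$, we obtain
\[
\tfrac23P_u^\perp\preceq P_a^\perp+\tfrac12\Delta_aI,
\]
and likewise for $b$. Also $A+A^\dagger\preceq P_a+P_b$. The first three terms in Eq.~\eqref{eq:Q} are therefore at most
\[
I+\tfrac43P_u^\perp-P_a^\perp-P_b^\perp\preceq\bigl(1+\tfrac12(\Delta_a+\Delta_b)\bigr)I.
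\]

If $a=b$, then $h(\bx)=\frac32(\ba-\bu)\cdot\bx$, and the last term of Eq.~\eqref{eq:Q} equals $3\Delta_aI$. This proves Eq.~\eqref{eq:diag-var}. In general, let $s=\langle u|a\rangle$ and $t=\langle u|b\rangle$, both in $[0,1]$. Then
\[
\norm{A-P_u}_F^2=2(1-st)\le2(1-s^2)+2(1-t^2)=\tfrac12(\Delta_a+\Delta_b).
\]
Since $|h(\bx)|^2\le5\norm{A-P_u}_F^2$, the last term is at most $10(\Delta_a+\Delta_b)I$. This proves Eq.~\eqref{eq:offdiag-var}.
\end{proof}

\subsection{Estimating a selected entry on all subsystems}

The selected-entry estimator of Ref.~\cite{LJS} applies to two vectors of one product basis. Algorithm~2 needs it for two arbitrary product vectors.

\begin{lemma}[Selected entries]
\label{lem:selected}
For product unit vectors $\ket v,\ket{v'}$ on $n$ qubits, a randomized single-qubit measurement of one copy gives numbers $z_1,\dots,z_n$ of modulus one such that
$\E\prod_{i\in S}z_i=\bra{v_S}\rho_S\ket{v'_S}$ for every $S\subseteq[n]$.
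\end{lemma}
\begin{proof}
The operators $U_i^\pm=\ket{v_i'}\bra{v_i}\pm\ket{v_i'^\perp}\bra{v_i^\perp}$ are unitary and average to $\ket{v_i'}\bra{v_i}$. Choose independent uniform signs, measure qubit $i$ in an eigenbasis of $U_i^\pm$, and let $z_i$ be the eigenvalue observed.
\end{proof}

\section{Estimating product observables with sequential prediction}
\label{sec:alg1}

We first state Algorithm~1 for product projectors. We then prove that its anchors cover every heavy projector, and finally pass to general product observables.

\subsection{Explicit algorithm and result}

The input is a list $E_1,\dots,E_M$ of product projectors, where $E_m$ has support $S_m$ and Bloch vectors $\ba_{m,i}$. Let $\tau=\eps$, and set
\begin{equation}
\Gamma=\frac{64}\tau,\qquad
R=24\ln\frac{32}{\tau^{3/2}},\qquad
N_1=\Bigl\lceil\frac{64}\tau\ln\frac{2M}\delta\Bigr\rceil,\qquad
N_2=\Bigl\lceil\frac{8e^{4R}}{\eps^2}\Bigr\rceil.
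\label{eq:params}
\end{equation}

\begin{itemize}
\item \textbf{Step 1: First round.} Measure $N_1$ copies, choosing an independent uniformly random Pauli basis for every qubit.

\item \textbf{Step 2: Compute the anchors.} Set $w_m=1$ for all $m$. Process the copies $j=1,\dots,N_1$ in order. For the record $(\bx_1,\dots,\bx_n)$ of copy $j$, do the following.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Predict.} Set $\Lambda_m=1$ for all $m$. For $i=1,\dots,n$, first compute
\begin{equation}
\br_i=\frac{\sum_{m:\,i\in S_m}w_m\Lambda_m\,\ba_{m,i}}{\sum_{m:\,i\in S_m}w_m\Lambda_m},
\label{eq:predict}
\end{equation}
and then, for every $m$ with $i\in S_m$, update
\begin{equation}
\Lambda_m\leftarrow\Lambda_m\,\frac{q_{\ba_{m,i}}(\bx_i)}{q_{\br_i}(\bx_i)}.
\label{eq:update}
\end{equation}
In both formulas, a fraction with zero denominator is read as zero.
\item \textbf{Record.} Store $\br_i^{(j)}=\br_i$. Let $u^{(j)}$ be the product state whose Bloch vectors are the normalized $\br_i$, as in Lemma~\ref{lem:round}.
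\item \textbf{Reweight.} Flag each $m$ whose final value satisfies $\Lambda_m\ge\Gamma$, and double its weight $w_m$.
\end{enumerate}
After all copies are processed, let
\begin{equation}
J_m=\Bigl\{j:\ \sum_{i\in S_m}|\ba_{m,i}-\br_i^{(j)}|^2\le R\Bigr\}.
\label{eq:J}
\end{equation}
Call $E_m$ \emph{covered} if $|J_m|\ge\tau N_1/16$.

\item \textbf{Step 3: Second round and output.} For each $j$, measure $N_2$ fresh copies with the measurement anchored at $u^{(j)}$. If $E_m$ is not covered, output $0$. Otherwise, average the estimator of Theorem~\ref{thm:anchored} for $E_m$ within each batch $j\in J_m$, and output the median of these averages.
\end{itemize}

Step~2 only processes recorded data, so its qubit-by-qubit order requires no feed-forward.

\begin{theorem}[Algorithm~1; product projectors]
\label{thm:projectors}
For every state $\rho$, with probability at least $1-\delta$, Algorithm~1 estimates all $\Tr(\rho E_m)$ to error $\eps$. It uses two rounds of single-qubit measurements, $N=O(\eps^{-147}\log(M/\delta))$ copies, and $O(MnN)$ classical time.
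\end{theorem}

\subsection{Flags are rare}

This subsection and the next hold for every $0<\tau\le1$.

\begin{lemma}[Number of flags]
\label{lem:flags}
Whatever the outcomes, each $m$ is flagged on fewer than $\tau N_1/16$ copies.
\end{lemma}
\begin{proof}
Since $q_\br$ is affine in $\br$, Eq.~\eqref{eq:predict} gives, before the update at qubit $i$,
\begin{equation}
\sum_{m:\,i\in S_m}w_m\Lambda_m\,q_{\ba_{m,i}}(\bx_i)=q_{\br_i}(\bx_i)\sum_{m:\,i\in S_m}w_m\Lambda_m.
\label{eq:conserve}
\end{equation}
Thus the update~\eqref{eq:update} never increases $\sum_mw_m\Lambda_m$. At the end of a copy this sum is at most $\sum_mw_m$, so the flagged indices carry at most a $1/\Gamma$ fraction of the weight. Doubling them multiplies the total weight by at most $1+1/\Gamma$. If $m$ is flagged $f$ times, then $2^f\le M(1+1/\Gamma)^{N_1}$. Hence
\[
f\le\frac{\ln M+N_1/\Gamma}{\ln2}\le\frac{\tau N_1}{32\ln2}<\frac{\tau N_1}{16}.\qedhere
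\]
\end{proof}

\subsection{Heavy projectors are covered}

\begin{lemma}[Flagged or close]
\label{lem:dichotomy}
Suppose that $\Tr(\rho E_m)\ge\tau$. Conditioned on any records of the earlier copies, with probability at least $\tau/4$ either $m$ is flagged on copy $j$ or $j\in J_m$.
\end{lemma}
\begin{proof}
The conditioning fixes the weights, which are all positive. Drop the index $m$. The final likelihood ratio $\Lambda$ and the distance $D=\sum_{i\in S}|\ba_i-\br_i|^2$ are now functions of the record of copy $j$, and $\br_i$ depends only on $\bx_1,\dots,\bx_{i-1}$. Let $\mathcal B$ be the set of records with $\Lambda<\Gamma$ and $D>R$, and let
\[
B=\sum_{(\bx_1,\dots,\bx_n)\in\mathcal B}\Pi_{\bx_1}\otimes\dots\otimes\Pi_{\bx_n}.
\]
We must show that $\Tr[\rho(I-B)]\ge\tau/4$. By Lemma~\ref{lem:transfer}, it suffices to show that $\mathcal B$ has probability at most $\tau/4$ for every unit vector in the range of $E$.

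Such a vector has the form $\bigotimes_{i\in S}\ket{a_i}\otimes\ket\omega$. For $i\in S$, the outcome $\bx_i$ then has law $q_{\ba_i}$ and is independent of all other outcomes, including those outside $S$. In particular, $q_{\ba_i}(\bx_i)>0$ almost surely. Induction on $i$ using Eq.~\eqref{eq:conserve} shows that $\Lambda$ stays positive and that no denominator vanishes at any $i\in S$. Consequently,
\[
\Lambda^{-1/2}e^{D/24}=\prod_{i\in S}\sqrt{\frac{q_{\br_i}(\bx_i)}{q_{\ba_i}(\bx_i)}}\;e^{|\ba_i-\br_i|^2/24}.
\]
By Lemma~\ref{lem:affinity}, each factor has conditional expectation at most one given the earlier outcomes. The product therefore has expectation at most one. On $\mathcal B$ it exceeds $\Gamma^{-1/2}e^{R/24}=4/\tau$, and Markov's inequality gives the claim.
\end{proof}

\begin{theorem}[Anchors for all subsystems]
\label{thm:anchors}
With probability at least $1-\delta/2$, Steps~1 and~2 cover every $E_m$ with $\Tr(\rho E_m)\ge\tau$.
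\end{theorem}
\begin{proof}
Fix such an $m$. By Lemma~\ref{lem:dichotomy}, the number of copies that flag $m$ or belong to $J_m$ stochastically dominates a binomial variable with parameters $N_1$ and $\tau/4$. By the Chernoff bound, this number is at least $\tau N_1/8$ except with probability $e^{-\tau N_1/32}\le\delta/(2M)$. Lemma~\ref{lem:flags} then gives $|J_m|\ge\tau N_1/16$. Take a union bound over $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:projectors}}

Condition on first-round records for which the conclusion of Theorem~\ref{thm:anchors} holds. An uncovered projector has expectation value below $\tau=\eps$, so the output $0$ is correct.

Let $E_m$ be covered and let $j\in J_m$. By Eq.~\eqref{eq:diag-var} and Lemma~\ref{lem:round}, the estimator in batch $j$ has second moment at most $e^{4R}$. By Chebyshev's inequality, the batch average has error above $\eps$ with probability at most $1/8$. The batches are independent, and $|J_m|\ge4\ln(2M/\delta)$. By Hoeffding's inequality, the median has error above $\eps$ with probability at most
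\[
e^{-2(3/8)^2|J_m|}\le e^{-|J_m|/4}\le\delta/(2M).
\]
A union bound proves correctness.

Since $e^{4R}=O(\eps^{-144})$, the number of copies is $N_1(1+N_2)=O(\eps^{-147}\log(M/\delta))$. Each copy is processed in time $O(Mn)$.\qed

\paragraph{Qudits.}
The same proof works for product projectors on qudits of any dimension $d$, measured one qudit at a time, and the number of copies remains $\poly(1/\eps)\log(M/\delta)$ with no dependence on $d$. Replace random Pauli bases by Haar-random bases, Bloch vectors by density matrices with the Frobenius norm, and $H_\bx$ by $(d+1)\ket x\bra x-I$. Two known single-site facts are needed. First, the outcome laws of two states $\alpha,\alpha'$ have total variation distance at least $c\norm{\alpha-\alpha'}_F$ for an absolute constant $c>0$~\cite{AE}. Their overlap is thus at most $\exp(-c^2\norm{\alpha-\alpha'}_F^2/2)$, which replaces Lemma~\ref{lem:affinity}. Second, the shadow estimator of a traceless Hermitian $A$ has second moment at most $3\norm A_F^2$ in every state~\cite{HKP}. The calculation in Theorem~\ref{thm:anchored}, with the test $\{P_u,I-P_u\}$, then gives $\norm Q_{\op}\le1+16\norm{P_a-P_u}_F^2$ for $a=b$. Finally, take $u_i$ to be a pure state nearest to the prediction, which at most doubles the distance to $P_{a_i}$. Only the constants change.

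\subsection{From projectors to product observables}

We return to qubits and complete the proof of Theorem~\ref{thm:main}.

\begin{theorem}[General product observables]
\label{thm:observables}
Let $0\le\kappa<1$. Any $M$ observables $\bigotimes_iO_i$ with $-\kappa I\preceq O_i\preceq I$ can be estimated to error $\eps$, with probability at least $1-\delta$, from two rounds of single-qubit measurements on $N=\eps^{-O(1/(1-\kappa))}\log(M/\delta)$ copies, in time $\poly(M,n,N)$.
\end{theorem}
\begin{proof}
First let $\kappa=0$. A nonzero factor with eigenvalues $\lambda_i\ge\lambda_i'\ge0$ can be written as
\[
O_i=\lambda_i\bigl[t_iI+(1-t_i)P_{a_i}\bigr],\qquad t_i=\lambda_i'/\lambda_i.
\]
So the observable equals $\prod_i\lambda_i\le1$ times the mean of a random product projector, whose support contains each $i$ independently with probability $1-t_i$. Draw $\lceil2\eps^{-2}\ln(4M/\delta)\rceil$ such projectors for each observable. By Hoeffding's inequality, with probability at least $1-\delta/2$, each empirical average of their expectation values is within $\eps/2$ of its mean. Apply Theorem~\ref{thm:projectors} to all the sampled projectors, with error $\eps/2$ and failure probability $\delta/2$.

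For general $\kappa$, put $G_i=(I-O_i)/(1+\kappa)$, so that $0\preceq G_i\preceq I$. Define
\[
f(z)=\Tr\Bigl[\rho\bigotimes_i(I-G_i+zG_i)\Bigr]=\sum_{j\ge0}p_jz^j.
\]
The $p_j$ are nonnegative and sum to one. The desired value is $f(-\kappa)$, while for $z\in[0,1]$ the value $f(z)$ is the expectation of a positive product observable.

Let $d=\lceil\log_2(4/\eps)/(1-\kappa)\rceil$, $D=2d$, and $r=1/256$. Use the first part to estimate $f(rl/D)$ to error $r^D$ for $l=0,\dots,D$, for all observables together. These estimates are within $2r^D$ of the values of $\sum_{j\le D}p_jr^jy^j$ at $y=l/D$. Let $\sum_{j\le D}\widehat p_jr^jy^j$ be the polynomial that interpolates them. The coefficients of the $l$-th Lagrange polynomial have absolute sum at most $(2D)^D/(l!(D-l)!)$, and these bounds add up to at most $(4e)^D$. Therefore
\[
\sum_{j\le d}|\widehat p_j-p_j|\le r^{-d}\cdot2r^D(4e)^D=2(16e^2r)^d\le2^{1-d}.
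\]
The output $\sum_{j\le d}\widehat p_j(-\kappa)^j$ has error at most $2^{1-d}+\kappa^d\le\eps$. The number of copies is $2^{O(d)}\log(M/\delta)$.
\end{proof}

\section{Estimating matrix entries}
\label{sec:alg2}

\subsection{Explicit algorithm and result}

The input to Algorithm~2 is a list of $M$ triples $(S,a,b)$.

\begin{itemize}
\item \textbf{Step 1: Find anchors.} Run Steps~1 and~2 of Algorithm~1 with $\tau=\eps^2$ on the $2M$ projectors defined by the vectors in the list. Each vector $a$, together with its support, receives a set $J_a$ as in Eq.~\eqref{eq:J}. Output $0$ for every entry with an uncovered vector.
\item \textbf{Step 2: Find representatives.} Use a second round to approximate each covered vector by a combination of shared product vectors. Section~\ref{sec:one} specifies this step for a single subsystem, and Section~\ref{sec:many} for varying subsystems.
\item \textbf{Step 3: Estimate selected entries.} Apply Lemma~\ref{lem:selected} to pairs of representatives, and combine the results linearly.
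\end{itemize}

\begin{theorem}[Algorithm~2]
\label{thm:entries}
For every state $\rho$, with probability at least $1-\delta$, Algorithm~2 estimates all $M$ entries to error $\eps$. It uses three rounds of single-qubit measurements, $N$ copies, and time $\poly(M,n,N)$, where
\begin{enumerate}[label=(\roman*)]
\item $N=\poly(1/\eps)\log(M/\delta)$ if all entries have the same support;
\item $N=\poly(1/\eps)\log(M/\delta)$ if all single-qubit vectors belong to a fixed finite set $\mathcal A$ of bases, with a degree that depends on $\mathcal A$;
\item $N=(k+1)^{O(\log(1/\eps))}\log(M/\delta)$ if all supports have size at most $k$.
\end{enumerate}
\end{theorem}

In the proof we condition on the conclusion of Theorem~\ref{thm:anchors}, which fails with probability at most $\delta/2$. The zero outputs of Step~1 are then correct, because
$|\bra a\rho_S\ket b|^2\le\bra a\rho_S\ket a\bra b\rho_S\ket b<\eps^2$.
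Note that $R=O(\log(1/\eps))$.

\subsection{A single subsystem}
\label{sec:one}

Here we may take $S=[n]$. We choose representatives by greedy pivoting, analyzed with the usual determinant potential.

\begin{lemma}[Few representatives]
\label{lem:span}
Let $0<\lambda\le1/2$. For a finite family of unit vectors, let $K_{ab}=\bra a\rho\ket b$, and suppose that we know a Hermitian matrix $\widehat K$ with $|\widehat K_{ab}-K_{ab}|\le\lambda^2/4$. In polynomial time, one can find a subfamily $T$ with $|T|\le1/(2\lambda)$ and, for each $a$, a vector $\ket{\tilde a}=\sum_{t\in T}c_t\ket t$ such that
\[
\norm c_2^2\le5\qquad\text{and}\qquad\norm{\rho^{1/2}(\ket a-\ket{\tilde a})}^2\le5\lambda.
\]
\end{lemma}
\begin{proof}
Put $G=\widehat K+\frac32\lambda I$. On every index set of size at most $2/\lambda$,
\begin{equation}
K+\lambda I\preceq G\preceq K+2\lambda I.
\label{eq:sandwich}
\end{equation}
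Start with $T=\varnothing$. While some $a\notin T$ has Schur complement $G_{aa}-G_{aT}G_{TT}^{-1}G_{Ta}>6\lambda$, add it to $T$.

We show by induction that $\ell=|T|<1/(2\lambda)$ after each addition. The induction hypothesis ensures that Eq.~\eqref{eq:sandwich} applies. Let $C$ be the matrix whose columns are the vectors in $T$. The singular values $s_l$ of $\rho^{1/2}C$ satisfy $\sum_ls_l\le\norm{\rho^{1/2}}_F\norm C_F=\sqrt\ell$. Each addition multiplies $\det G_{TT}$ by the Schur complement, and $1+x^2\le e^x$ for $x\ge0$. Hence
\[
(6\lambda)^\ell<\det G_{TT}\le(2\lambda)^\ell\prod_l\Bigl(1+\frac{s_l^2}{2\lambda}\Bigr)\le(2\lambda)^\ell e^{\sqrt{\ell/(2\lambda)}},
\]
which gives $\ell<1/(2\lambda)$.

At termination, take $\tilde a=a$ for $a\in T$, and $c=G_{TT}^{-1}G_{Ta}$ otherwise. In the latter case the quadratic form of $G$ at $(1,-c)$ equals the Schur complement. Eq.~\eqref{eq:sandwich} therefore gives
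$\norm{\rho^{1/2}(\ket a-\ket{\tilde a})}^2+\lambda(1+\norm c_2^2)\le6\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entries}(i)]
Greedily choose a maximal family of covered vectors whose sets $J_a$ are pairwise disjoint, and call its members centers. There are at most $16/\tau$ centers. Assign each covered vector $a$ to a center $u$ with $J_a\cap J_u\ne\varnothing$. The triangle inequality gives $\sum_i|\ba_i-\bu_i|^2\le4R$.

Set $\lambda=\eps^2/200$. In the second round, perform anchored measurements at every center. For two vectors assigned to the same center, Eq.~\eqref{eq:offdiag-var} bounds the second moment by $e^{88R}=\poly(1/\eps)$. By median of means, $\poly(1/\eps)\log(M/\delta)$ copies give all these entries to error $\lambda^2/4$, except with probability $\delta/4$. Take Hermitian parts and apply Lemma~\ref{lem:span} separately to each center. This produces at most $8/(\tau\lambda)$ representatives in total. Since $\sqrt{5\lambda}\le\eps/6$, any two covered vectors, with the same or different centers, satisfy
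\[
|\bra a\rho\ket b-\bra{\tilde a}\rho\ket{\tilde b}|\le2\sqrt{5\lambda}+5\lambda\le\eps/2.
\]

In the third round, use Lemma~\ref{lem:selected} to estimate the entry between every two representatives to error $\eps\lambda/5$. This takes $\poly(1/\eps)\log(1/\delta)$ copies for total failure probability $\delta/4$. Every coefficient vector has $\norm c_1^2\le5/(2\lambda)$, so these estimates determine each $\bra{\tilde a}\rho\ket{\tilde b}$ to error $\eps/2$.
\end{proof}

\subsection{Varying subsystems}
\label{sec:many}

We associate a product basis $B^{(j)}$ with each anchor. In case~(ii), the basis of qubit $i$ is a member of $\mathcal A$ containing a Bloch vector nearest to $\br_i^{(j)}$. In case~(iii), it is the basis containing $\ket{u_i^{(j)}}$.

\begin{lemma}[Sparsity in the basis of an anchor]
\label{lem:sparse}
Let $a$ have support $S$, and let $j\in J_a$. One can list, in time $\poly(W,n)$, a set $X_a$ of at most $W$ vectors of $B^{(j)}$ restricted to $S$, such that the projection $\ket{a'}$ of $\ket a$ onto their span satisfies $\norm{\ket a-\ket{a'}}\le\eps/8$. Here $W=\poly(1/\eps)$ in case~(ii), and $W=(k+1)^{O(\log(1/\eps))}$ in case~(iii).
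\end{lemma}
\begin{proof}
In case~(ii), let $\gamma$ be the least distance between distinct Bloch vectors of $\mathcal A$. If the nearest vector chosen at qubit $i$ is not $\ba_i$, then $|\ba_i-\br_i^{(j)}|\ge\gamma/2$. This occurs on at most $4R/\gamma^2$ qubits of $S$, so $\ket a$ has at most $2^{4R/\gamma^2}$ nonzero coefficients.

In case~(iii), measure $\ket a$ in $B^{(j)}$ and count the qubits that disagree with $u^{(j)}$. The count $H$ is a sum of independent bits. By Lemma~\ref{lem:round}, its mean is $\sum_{i\in S}|\ba_i-\bu_i^{(j)}|^2/4\le R$. Thus $\E2^H\le e^R$, and $\mathbb P[H>h]\le\eps^2/64$ for some $h=O(\log(1/\eps))$. Keep the at most $(k+1)^h$ vectors with at most $h$ disagreements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entries}(ii) and (iii)]
Let $L=\lceil64W/\eps^2\rceil$. We run independent trials in parallel. A trial chooses two anchors $j,j'$ independently and uniformly. In the second round, it measures $L$ copies in $B^{(j)}$ and $L$ copies in $B^{(j')}$. The outcomes are product vectors $v^1,\dots,v^L$ and $v'^1,\dots,v'^L$ on all $n$ qubits. In the third round, it applies Lemma~\ref{lem:selected} once to each of the $L^2$ pairs.

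Fix an entry $(S,a,b)$ with both vectors covered. Call a trial useful if $j\in J_a$ and $j'\in J_b$, which has probability at least $(\tau/16)^2$. In a useful trial, let $X\subseteq X_a$ consist of the vectors that occur as the restriction to $S$ of some $v^l$. Define $X'\subseteq X_b$ in the same way from the $v'^l$. For $x\in X$ and $y\in X'$, the pair of their first occurrences supplies a number $Z_{xy}$ of modulus one, whose mean given the second round is $\bra x\rho_S\ket y$. Put
\[
Z=\sum_{x\in X,\;y\in X'}\langle a|x\rangle\,Z_{xy}\,\langle y|b\rangle.
\]
By Cauchy--Schwarz, $|Z|\le W$. Given the second round, the mean of $Z$ is $\bra{a''}\rho_S\ket{b''}$, where $a''$ and $b''$ are the projections of $a$ and $b$ onto the spans of $X$ and $X'$.

Let $p(x)=\bra x\rho_S\ket x$. The triangle inequality and Cauchy--Schwarz give
$\norm{\rho_S^{1/2}(\ket{a'}-\ket{a''})}^2\le\sum_{x\in X_a\setminus X}p(x)$.
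The expectation of the right side is
\[
\sum_{x\in X_a}p(x)(1-p(x))^L\le W/L\le\eps^2/64.
\]
With Lemma~\ref{lem:sparse}, this shows $\E\norm{\rho_S^{1/2}(\ket a-\ket{a''})}\le\eps/4$, and likewise for $b$. All four vectors have norm at most one, so for each useful pair $(j,j')$,
\[
|\E Z-\bra a\rho_S\ket b|\le\eps/2.
\]

Output the average of $Z$ over the useful trials. Conditioned on the chosen pairs, Hoeffding's inequality shows that $O(W^2\eps^{-2}\log(M/\delta))$ useful trials give error at most $\eps$, except with probability $\delta/(4M)$. By the Chernoff bound, $O(\tau^{-2}W^2\eps^{-2}\log(M/\delta))$ trials contain that many useful ones, except with probability $\delta/(4M)$. Each trial uses $2L+L^2$ copies. A union bound over the entries completes the proof, with $N=\poly(W/\eps)\log(M/\delta)$.
\end{proof}

\section{All product bases and agnostic learning of sparse states}
\label{sec:sparse}

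This section concerns sample complexity only, and assumes $n\ge2$.

\begin{corollary}[All queries at once]
\label{cor:all}
Each of the following families can be estimated to error $\eps$, with probability at least $1-\delta$, from single-qubit measurements on $\poly(1/\eps)(n\log n+\log(1/\delta))$ copies:
\begin{enumerate}[label=(\alph*)]
\item all product projectors on all subsystems, in two rounds;
\item all entries of $\rho$ between product vectors on $[n]$, in three rounds;
\item all entries of all marginals between products of Pauli eigenstates, in three rounds.
\end{enumerate}
All entries of all marginals between arbitrary product vectors can be estimated in three rounds from $n^{O(\log(1/\eps))}\log(1/\delta)$ copies.
\end{corollary}
\begin{proof}
Choose a set of $O(n^2/\eps^2)$ single-qubit vectors that approximates every unit vector, up to a phase, to distance $\eps/(4n)$. Rounding all factors moves a product vector by at most $\eps/4$, and an entry by at most $\eps/2$. The list of rounded queries has $\log M=O(n\log(n/\eps))$. Apply Theorem~\ref{thm:projectors} or Theorem~\ref{thm:entries} with error $\eps/2$. In~(c) no rounding is needed and $\log M=O(n)$.
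\end{proof}

Following Ref.~\cite{LJS}, a state is $s$-sparse if its density matrix has at most $s$ nonzero entries in some product basis. Let $F(\rho,\sigma)=\Tr\sqrt{\sigma^{1/2}\rho\sigma^{1/2}}$.

\begin{corollary}[Agnostic learning and tolerant testing]
\label{cor:sparse}
For an arbitrary $\rho$, three rounds of single-qubit measurements on $\poly(s/\eps)(n\log n+\log(1/\delta))$ copies determine $F(\rho,\sigma)$ to error $\eps$ for all $s$-sparse states $\sigma$, with probability at least $1-\delta$. They therefore determine the largest such fidelity to error $\eps$, and an $s$-sparse state whose fidelity is within $3\eps$ of the largest.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:all}(b) with error $\eta=\eps^2/(2s^2)$. By positivity, an $s$-sparse state $\sigma$ is supported on at most $s$ vectors of a product basis. Let $A$ be the corresponding block of $\rho$, so that $F(\rho,\sigma)=F(A,\sigma)$. We know $A$ to Frobenius error $s\eta$. A nearest positive semidefinite matrix $\widehat A$ to this estimate has $\norm{\widehat A-A}_{\op}\le2s\eta$. The map $C\mapsto\Tr\sqrt C$ is monotone and subadditive on positive matrices, so
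\[
|F(A,\sigma)-F(\widehat A,\sigma)|\le\sqrt{2s\eta}\,\Tr\sqrt\sigma\le s\sqrt{2\eta}=\eps.
\]
Output any $\sigma$ whose estimate is within $\eps$ of the supremum of the estimates.
\end{proof}

For $s=1$, this estimates the largest fidelity with a pure product state, and two rounds suffice by Corollary~\ref{cor:all}(a).

\section{Necessity of adaptivity}
\label{sec:lower}

Both bounds use the following observation. Suppose that a random label specifies a query and two states on which its values differ by more than $1/2$. A protocol that answers all queries to error $1/4$ with probability $2/3$ distinguishes these states, so its records have total variation distance at least $1/3$ for every label. In one round, the measurements are chosen independently of the label, and total variation distance is subadditive over the copies. If every allowed measurement of one copy has label-averaged distance at most $\eta$, the protocol thus needs at least $1/(3\eta)$ copies. We may refine all POVMs to rank one.

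\begin{theorem}[Product projectors]
\label{thm:lower1}
A one-round protocol using single-qubit POVMs that estimates $\bra a\rho\ket a$ for all product vectors $\ket a$ to error $1/4$, with probability $2/3$ for every $\rho$, needs $\exp(\Omega((n/\log n)^{1/3}))$ copies.
\end{theorem}
\begin{proof}
The label is a product vector $\ket a$ with independent uniform Bloch vectors. Define
\[
\omega_p=\bigotimes_i\bigl[(1-p)P_{a_i}+pP_{a_i}^\perp\bigr].
\]
For large $n$, set $d=\lfloor(n/\ln n)^{1/3}/25\rfloor$, $r=30d^2/n$, and $\mathcal I=[3/n,(3+12d^2)/n]\subseteq[0,r/2]$.

By the extremal property of the Chebyshev polynomial $T_d$, every real polynomial $f$ of degree at most $d$ satisfies
\[
|f(0)|\le T_d\Bigl(1+\frac1{2d^2}\Bigr)\max_{\mathcal I}|f|\le\cosh(1)\max_{\mathcal I}|f|\le2\max_{\mathcal I}|f|.
\]
The Hahn--Banach and Riesz theorems give a signed measure $\nu=\nu_+-\nu_-$ on $\mathcal I$, of total mass $|\nu|(\mathcal I)\le2$, with $\int f\,d\nu=f(0)$ for all such $f$. Taking $f=1$ shows that $c=\nu_+(\mathcal I)=1+\nu_-(\mathcal I)\in[1,3/2]$. The two states are
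\[
\rho_0=\frac1c\Bigl(\omega_0+\int\omega_p\,d\nu_-(p)\Bigr),\qquad
\rho_1=\frac1c\int\omega_p\,d\nu_+(p).
\]
They satisfy $\bra a\rho_0\ket a\ge2/3$ and $\bra a\rho_1\ket a\le e^{-3}$.

A rank-one qubit POVM has elements $\pi_\xi(I+\mathbf m_\xi\cdot\bs)$, where $\pi$ is a probability distribution and $|\mathbf m_\xi|=1$. Take the reference measure in which each outcome $\xi_i$ is drawn from its $\pi$, independently of everything else. The joint law of label and outcomes under $\omega_p$ then has density
\[
\Phi(p)=\prod_i\bigl(1+(1-2p)y_i\bigr),\qquad y_i=\mathbf m_{\xi_i}\cdot\ba_i.
\]
Under the reference measure, the $y_i$ are independent and uniform on $[-1,1]$.

We bound $\Phi(p)$ for complex $|p|\le r$. For $t>0$ and complex $\zeta$,
\[
|t+\zeta|\le t+\operatorname{Re}\zeta+\min\{2|\zeta|,\,|\zeta|^2/(2t)\}.
\]
Taking $t=1+y$ and $\zeta=-2py$ and averaging gives
\[
\E|1+(1-2p)y|\le1+\frac12\int_0^2\min\{4r,2r^2/t\}\,dt=1+r^2\ln(4e/r).
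\]
Therefore $\norm{\Phi(p)}_{L^1}\le\exp(900d^4\ln n/n)\le e^{d/10}$. By Cauchy's formula, the coefficient of $p^j$ in $\Phi$ has $L^1$ norm at most $e^{d/10}r^{-j}$. The terms of degree at most $d$ cancel in $\Phi(0)-\int\Phi\,d\nu$. The label-averaged total variation distance is thus
\[
\frac1{2c}\Bigl\lVert\Phi(0)-\int\Phi\,d\nu\Bigr\rVert_{L^1}\le e^{d/10}\sum_{j>d}2^{-j}\le e^{-d/2}.\qedhere
\]
\end{proof}

By the net in Corollary~\ref{cor:all}, the same bound holds at error $1/8$ for a finite list with $\log M=O(n\log n)$. Hence Theorem~\ref{thm:main} cannot hold with one round.

\begin{theorem}[Entries in Pauli bases]
\label{thm:lower2}
A one-round protocol using arbitrary single-copy POVMs that estimates all entries of all marginals in all Pauli product bases to error $1/4$, with probability $2/3$ for every $\rho$, needs $\Omega((6/5)^{n/2})$ copies.
\end{theorem}
\begin{proof}
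Put each qubit in $S$ independently with probability $1/2$. For $i\in S$, let $\ket{a_i}$ be a uniformly random Pauli eigenstate and let $\ket{b_i}$ be the orthogonal one. For $S\ne\varnothing$, let $\rho_\pm$ be the pure state $(\ket a\pm\ket b)/\sqrt2$ on $S$, tensored with the maximally mixed state on $S^c$. The entry $(S,a,b)$ equals $\pm1/2$.

We have $\rho_+-\rho_-=2^{-n}(A+A^\dagger)$, where $A=\bigotimes_iA_i$, with $A_i=2\ket{a_i}\bra{b_i}$ on $S$ and $A_i=I$ elsewhere. For a POVM $\{2^n\pi_v\ket v\bra v\}$, the total variation distance is at most $\sum_v\pi_v|\bra vA\ket v|$. Averaging over the label gives
\[
\E[A_i\otimes A_i^\dagger]=\tfrac12I+\tfrac13(X\otimes X+Y\otimes Y+Z\otimes Z),
\]
whose eigenvalues are $5/6$ and $-1/2$. Hence $\E|\bra vA\ket v|^2\le(5/6)^n$ for every unit vector $v$. After conditioning on $S\ne\varnothing$, the averaged distance is at most $2(5/6)^{n/2}$.
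\end{proof}

\end{document}
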